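# Asymptotically Exact Bounds on False Positives versus Coverage with Applications to Statistical Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical verification uses simulated data to select a large region of inputs that is almost entirely safe. Ha & Samad bound the false positive probability of such a region by about $2d\log_2 n/n$, where $n$ is the sample size and $d$ is the VC dimension of the class of regions. We determine how far this guarantee can be improved by any procedure, allowing randomized classifiers outside the class. Fix a confidence level and a VC class containing the empty region. Require the procedure to lose at most $\gamma$ in coverage relative to the best perfectly safe region in the class. For $\gamma$ of order at least $\ln n/n$, we give a formula, with error $o(\ln n/n)$, for the smallest false positive probability that can be guaranteed under all distributions. For hyper-rectangles in $\mathbb R^p$ and $\gamma=n^{-\beta}$, $0<\beta<1$, it equals $(\beta p+o(1))\ln n/n$. If false negatives carry a fixed penalty $\rho>0$, the optimal excess loss over the best perfectly safe hyper-rectangle is $(\rho p/\ln(1+\rho)+o(1))\ln n/n$.

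## 1 INTRODUCTION

This paper concerns the best generalization bound available to a learner that must keep false positives rare without giving up many true positives.

Let $X$ be an input space and $F$ an unknown distribution on $Z=X\times\{-1,1\}$. An example $(x,y)$ is *safe* if $y=1$ and *unsafe* otherwise. The *hypothesis space* $H$ is a family of subsets of $X$ that contains $\emptyset$ and has VC dimension $1\le d<\infty$. A *classifier* is a function $g:X\to[0,1]$ giving the probability of accepting each input. We identify sets with their indicators and make the usual measurability assumptions. The *coverage* and the *false positive probability* of $g$ are
$$F^+(g)=\int g(x)\,\mathbb I(y=1)\,dF,\qquad F^-(g)=\int g(x)\,\mathbb I(y=-1)\,dF .$$
A hypothesis $h$ is *perfectly safe* if $F^-(h)=0$. The *shortfall* of $g$, which may be negative, is
$$\Delta(g)=\sup\{F^+(h):h\in H,\ F^-(h)=0\}-F^+(g).$$
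A *procedure* maps $n$ independent examples to a classifier, possibly at random. The empty set has no false positives, so a bound on $F^-$ is informative only when the shortfall is also controlled. Our aim is therefore

> *to find the smallest bound on $F^-(g)$ that is compatible with a given bound on $\Delta(g)$.*

Formally, $\epsilon^*(n,\gamma,\delta)$ is the infimum of those $\epsilon$ for which some procedure satisfies, for every $F$,
$$P\{F^-(g)\le\epsilon\ \text{ and }\ \Delta(g)\le\gamma\}\ge1-\delta .$$

The answer involves two functions. The *traces* of $H$ on a finite set $S$ are the sets $h\cap S$ with $h\in H$. Let $\varphi_k(t)$ be the largest number of traces of size at most $k$ on a set of at most $t$ points. Put $\varphi=\varphi_d$ and $\Lambda=\ln\varphi$, and define
$$c(\rho)=\frac{\rho}{\ln(1+\rho)},\qquad \Psi(a,b)=\sup_{\rho>0}\{c(\rho)\,a-\rho\, b\}.$$
For fixed $H$, $\delta\in(0,1)$ and $b_0>0$, we shall show that uniformly in $b_0\ln n/n\le\gamma\le1$,
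$$n\,\epsilon^*(n,\gamma,\delta)=\Psi\big(\Lambda(1/\gamma),\,n\gamma\big)+o(\ln n).\tag{1.1}$$
The first term reduces to $\Lambda(1/\gamma)$ when $n\gamma\ge\Lambda(1/\gamma)/2$.

## 2 KNOWN BOUNDS

### 2.1 BOUNDS THAT HOLD UNIFORMLY OVER THE CLASS

Call a hypothesis *consistent* with a sample if it contains none of the unsafe examples. Ha & Samad extend the bound of Blumer et al. (1989) to this notion of consistency.

**Theorem 2.1 (Consistent Classifiers (Ha & Samad, Theorem 3.3)).** *With probability at least $1-\delta$, every consistent $h\in H$ satisfies*
$$F^-(h)\le\frac2n\Big(d\log_2\frac{2en}{d}+\log_2\frac2\delta\Big).$$

Their verification procedure seeks the consistent hypothesis containing the most safe examples. By uniform convergence, this hypothesis has shortfall $O(\sqrt{\ln n/n})$. We will use the following consequence of the classical relative deviation inequalities.

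**Theorem 2.2 (Relative Deviations (see Boucheron et al., 2005, Theorem 5.1)).** *Let $\mathcal C$ be a class of subsets of $Z$ with VC dimension at most $d'\ge1$. Let $N(A)$ count how many of $m$ independent examples fall in $A$, and put $\lambda=d'\ln(2m)+\ln(4/\delta)$. With probability at least $1-\delta$, all $A\in\mathcal C$ satisfy*
$$|N(A)-mF(A)|\le C\big(\sqrt{mF(A)\lambda}+\lambda\big),$$
*where $C$ is an absolute constant.*

Leboeuf et al. (2021) sharpen the constants in uniform bounds of this kind. Counts of small traces are known in geometry as *shallow-cell complexity* (Chan et al., 2012), and Kupavskii & Zhivotovskiy (2020) relate them to local entropy and to the size of $\epsilon$-nets.

### 2.2 BOUNDS FOR OTHER PROCEDURES

A lower bound on uniform convergence does not constrain every procedure. In realizable learning, Hanneke (2016), building on Simon (2015), removed the logarithm by leaving the class. Engelund Mathiasen et al. (2026) did the same for agnostic learning at every noise level. In our problem a perfectly safe hypothesis may have a large total error, and their bound is then of order $n^{-1/2}$.

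Our criterion is that of *reliable agnostic learning* (Kalai et al., 2012). Minimax results are known for several neighboring problems:

- Kalan & Kpotufe (2024) characterize Neyman–Pearson rates up to logarithmic factors, for procedures that stay in the class.
- Kamalaruban & Williamson (2018) give cost-sensitive lower bounds with unspecified constants.
- Jiang (2026) determines the realizable risk with abstention for every class, up to constant factors.
- Bousquet & Zhivotovskiy (2021) obtain agnostic rates of order $d\log n/n$ when abstention is cheap.

To our knowledge, no earlier work gives the leading constant for our problem, or the shape of the trade-off between its two criteria.

## 3 EXACT ANALYSIS OF THE TRADE-OFF

Throughout this section $n$ is large and
$$\ell=\ln n,\qquad \eta=\ell^{-1/10},\qquad \gamma\in[b_0\ell/n,\,1],\qquad \rho_0=e^{2(d+1)/b_0}-1 .$$
Implied constants depend only on $d$ and $b_0$. "With high probability" means with probability $1-o(1)$, uniformly in all other parameters.

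### 3.1 PRELIMINARY ESTIMATES

Since $c(\rho)=\int_0^1(1+\rho)^s\,ds$, the function $c$ is increasing and concave, with $c(0+)=1$ and $c'(0+)=1/2$. For $a>0$ it follows that $\Psi(a,b)\ge a$, with equality exactly when $b\ge a/2$.

Suppose $0\le a\le(d+1)\ell$ and $b\ge b_0\ell$. Then $c(\rho)a-\rho b\le0$ for $\rho>\rho_0$, so the supremum defining $\Psi$ may be restricted to $\rho\le\rho_0$. On this range $\Psi$ is therefore $O(\ell)$ and has Lipschitz constant $O(1)$. Note also that $\varphi(t)\le(t+1)^d$, so $\Lambda(1/\gamma)\le d\ell$.

**Lemma 3.1 (Small Traces).** *For $\alpha,t,k\ge1$,*
$$\varphi(\alpha t)\le(3d\alpha)^d\varphi(t),\qquad \varphi_k(t)\le2k^{d(d+1)}\varphi(t).$$

*Proof.* If $t<d$, the first inequality follows from $\varphi(\alpha t)\le(\alpha t+1)^d$. Otherwise split the points into at most $3d\alpha$ groups of size at most $t/d$. Each trace of size at most $d$ lies in a union of $d$ groups and is a trace on that union.

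For the second inequality, let $\mathcal T$ be a family of traces of size at most $k$ on $S$. By the shifting lemma (Alon, 1983; Frankl, 1983), there is a downward closed family $\mathcal D$ with $|\mathcal D|=|\mathcal T|$ that has no more traces than $\mathcal T$ on any subset of $S$. Members of $\mathcal D$ are shattered by $\mathcal T$, so they have size at most $d$.

Form $S'$ by keeping each point of $S$ independently with probability $q=k^{-(d+1)}$. In expectation at least $q^d|\mathcal T|$ members of $\mathcal D$ lie inside $S'$, so $\mathcal T$ has at least that many traces on $S'$. The expected number of members of $\mathcal T$ that keep more than $d$ points is at most $|\mathcal T|(kq)^{d+1}/2=q^d|\mathcal T|/2$. Hence some $S'$ carries at least $q^d|\mathcal T|/2$ traces of size at most $d$. ∎

**Lemma 3.2 (Local Deviations).** *Let $\mathcal C$ be a class of subsets of $Z_0\subseteq Z$ with VC dimension $O(1)$. Suppose $F(Z_0)\le q$ and $mq\ge2$. With probability at least $1-2/(mq)$, for all $A\in\mathcal C$ and $\theta\in(0,1]$,*
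$$|N(A)-mF(A)|\le\theta\, mF(A)+O(\ln(mq))/\theta .$$

*Proof.* Assume $F(Z_0)>0$, and put $r=N(Z_0)$ and $\lambda=\ln(mq)$. By Bernstein's inequality, $|r-mF(Z_0)|=O(\sqrt{mF(Z_0)\lambda}+\lambda)$ with probability at least $1-1/(mq)$. In that case $r=O(mq)$, and for all $A\in\mathcal C$,
$$|rF(A)/F(Z_0)-mF(A)|=O\big(\sqrt{mF(A)\lambda}+\lambda\big).$$
Given $r$, apply Theorem 2.2 to $F(\cdot\mid Z_0)$ with $\delta=1/(mq)$. Together the two estimates give $|N(A)-mF(A)|=O(\sqrt{mF(A)\lambda}+\lambda)$, which implies the claim. ∎

The classes to which we apply this lemma consist of Boolean combinations of $O(1)$ hypotheses, intersected with a fixed set. They have VC dimension $O(1)$ by the Sauer–Shelah lemma.

### 3.2 A LOWER BOUND FOR ALL PROCEDURES

Fix a procedure and $\rho\in[1/n,\rho_0]$. We look for a distribution under which, with high probability,
$$n\big(F^-(g)+\rho\Delta(g)\big)\ge c(\rho)\Lambda(\rho n)-O(\eta\ell).\tag{3.1}$$
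If $\Lambda(\rho n)\le(d+1)\eta\ell$, any distribution with only unsafe examples will do, so we assume the opposite. We will hide one perfectly safe hypothesis in a background that is slightly too unsafe to be worth accepting.

#### The Pruning Argument

Let $t=\rho n/\ell^2$, which exceeds 1 by our assumption. Take a set $S$ of at most $t$ points with $\varphi(t)$ traces of size at most $d$. By Lemma 3.1, $\Lambda(t)\ge\Lambda(\rho n)-O(\ln\ell)$. In particular $|S|\ge2d$, so some point $x_0\in S$ lies in at most half of these traces.

Discard the traces containing $x_0$, and keep those of the most common size $k$. Color $S\setminus\{x_0\}$ with $k$ colors so that a fraction at least $k^{-k}$ of the remaining traces contain one point of each color. A random coloring shows that this is possible. Keep these traces and order their points by color. They form the leaves of a tree whose nodes at depth $i$ are the prefixes of length $i$.

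We make the tree regular in rounds $i=k,\dots,1$. Group the nodes at depth $i-1$ by the integer part of $\log_2$ of their number of children. Keep the group with the most leaves below it. Trim each of its nodes to the same number $K_i$ of children, removing at most half of them.

In round $i$ all nodes at depth $i$ have equally many leaves, so the round loses a factor $O(\ell)$. Later rounds remove only whole subtrees. Hence $\sum_i\ln K_i\ge\Lambda(\rho n)-O(\ln\ell)$. The set $I=\{i:\ln K_i\ge\eta\ell\}$ is therefore non-empty, and
$$\sum_{i\in I}\ln K_i\ge\Lambda(\rho n)-O(\eta\ell).\tag{3.2}$$

Choose a leaf uniformly, and let $v$ be the set of its points with colors in $I$. Given its earlier points, the point of color $i$ is uniform among $K_i$ possibilities. Let $v'$ be an independent copy of $v$, and let $T$ be the set of colors at which the two share a point. Then
$$P\{T\supseteq T_0\}\le\prod_{i\in T_0}K_i^{-1}\qquad\text{for all }T_0\subseteq I.\tag{3.3}$$

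#### The Planting Argument

Put $\sigma=(1+\eta)\rho$. Give each point of color $i\in I$ the probability
$$w_i=\frac{(1-\eta)\ln K_i}{n\ln(1+\sigma)} .$$
These probabilities sum to at most $t\ell/(n\ln(1+\rho))=c(\rho)/\ell<1$. The remaining probability goes to $x_0$, which is always unsafe.

Under $F_0$, every other point is safe with probability $1/(1+\sigma)$. The distribution $F_v$ is the same, except that the points of $v$ are always safe. Under $F_v$, a hypothesis whose trace is the chosen leaf is perfectly safe and has coverage $w=\sum_{i\in I}w_i$.

Let $g_1$ be the integral of $g$ over $v$, and $g_0$ its integral over $S\setminus(v\cup\{x_0\})$. Under $F_v$,
$$F^-(g)+\rho\Delta(g)\ge\rho\Big(w-g_1+\frac{\eta\, g_0}{1+\sigma}\Big).$$
Suppose the left side is less than $(1-\eta)\rho w$. Then $g_1>\eta w$. Since $g_1\le w$, we also get $g_0+g_1=O(w/\eta)$.

Let $\Gamma$ be the set of points with colors in $I$ at which $g>\eta$. The first conclusion shows that $\Gamma$ meets $v$. The second, together with $w/w_i\le d/\eta$, shows that $|\Gamma|=O(\eta^{-3})\le\ell$. It remains to prove that so short a list is unlikely to meet $v$.

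#### The Second Moment Argument

We use a truncated second moment, a standard device for planted problems (see Reeves et al., 2019). Let $n_x$ be the number of examples with input $x$, and put
$$\pi_x=(1+\sigma)^{n_x}\,\mathbb I(\text{all examples at $x$ are safe}).$$
The likelihood ratio of the sample under $F_v$ against $F_0$ is $\prod_{x\in v}\pi_x$. Under $F_0$, given the inputs, the $\pi_x$ are independent, with mean 1 and second moment $(1+\sigma)^{n_x}$.

Let $\Omega_v$ be the event that $(1+\sigma)^{n_x}\le K_i^{1-\eta/2}$ for each $x\in v$, where $i$ is the color of $x$. This event depends only on the inputs. Each such $n_x$ is binomial with mean $nw_i$, which is at least a constant times $\eta\ell$. By Chebyshev's inequality, $\Omega_v$ fails with probability $O(\eta^{-3}/\ell)=o(1)$.

Put $\Pi_v=\mathbb I(\Omega_v)\prod_{x\in v}\pi_x$ and $Y_x=\mathbb E_v[\mathbb I(x\in v)\Pi_v]$, and write $\mathbb E_0$ for expectation under $F_0$. Conditioning on the inputs gives $\mathbb E_0[\Pi_v\Pi_{v'}]\le\prod_{i\in T}K_i^{1-\eta/2}$. By (3.3),
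$$\mathbb E_0\sum_xY_x^2=\mathbb E_{v,v'}\big[\,|T|\;\mathbb E_0[\Pi_v\Pi_{v'}]\,\big]\le\sum_{\emptyset\ne T_0\subseteq I}|T_0|\prod_{i\in T_0}K_i^{-\eta/2}\le d\,2^d e^{-\eta^2\ell/2}.$$
Now draw $v$, and then draw the sample from $F_v$. A change of measure and the Cauchy–Schwarz inequality give
$$P\{\Omega_v,\ |\Gamma|\le\ell,\ \Gamma\cap v\ne\emptyset\}\le\mathbb E_0\Big[\mathbb I(|\Gamma|\le\ell)\sum_{x\in\Gamma}Y_x\Big]\le\Big(\ell\,\mathbb E_0\sum_xY_x^2\Big)^{1/2}=o(1).$$
Hence for some fixed $v$, with high probability, $F^-(g)+\rho\Delta(g)\ge(1-\eta)\rho w$. Since $\ln(1+\sigma)\le(1+\eta)\ln(1+\rho)$, inequality (3.2) turns this into (3.1). We have proved the following.

**Lemma 3.3 (Weighted Lower Bound).** *For every procedure and every $\rho\in[1/n,\rho_0]$, there is a distribution under which (3.1) holds with high probability.*

Raising $\rho$ from a smaller value to $1/(n\gamma)$ lowers $c(\rho)\Lambda(1/\gamma)-\rho n\gamma$ by at most 1. So some $\rho\in[1/(n\gamma),\rho_0]$ comes within 1 of the supremum $\Psi(\Lambda(1/\gamma),n\gamma)$. For this $\rho$ we have $\Lambda(\rho n)\ge\Lambda(1/\gamma)$, and the lemma gives the lower half of (1.1).

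**Theorem 3.4 (Lower Bound).** *For every procedure and every $\gamma\in[b_0\ell/n,1]$, there is a distribution under which, with high probability, either $\Delta(g)>\gamma$ or*
$$nF^-(g)\ge\Psi(\Lambda(1/\gamma),n\gamma)-O(\eta\ell).$$

### 3.3 A PROCEDURE THAT ATTAINS THE BOUND

Table 1 describes the procedure. Its central step is a greedy union, as in the set covering machine of Marchand & Shawe-Taylor (2002). The step works because a large disagreement between two nearly safe hypotheses makes their union much better than either. Bousquet & Zhivotovskiy (2021) exploit disagreement in a similar way for abstention.

Split the sample into blocks $S_1,\dots,S_6$ of size $m=\lceil\eta n\rceil$ and a block $S_0$ of size $n_0=n-6m$. Let $N_i^+(A)$ and $N_i^-(A)$ count the safe and unsafe examples of $S_i$ in $A$, and extend these counts linearly to classifiers. Put
$$a=\Lambda(1/\gamma)+\eta\ell\le(d+1)\ell,\qquad Q=\Psi(a,n\gamma)+\sqrt\eta\,\ell,\qquad J=\lceil2c(\rho_0)\rceil .$$

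**Table 1: Greedy verification.**

1. For $i=1,2$, among the hypotheses consistent with $S_i$, choose $h_i$ to maximize $N_i^+(h_i)$ and then $h_i'$ to maximize $r_i=N_i^+(h_i'\setminus h_i)$. Put
$$G=h_1\cap h_2,\quad u_i=h_i\cup h_i',\quad u=\tfrac12(u_1+u_2),\quad R=\tfrac{r_1+r_2}{m},\quad M=R+\tfrac{\gamma}{\eta}.$$
2. Take the first $t=\lceil\eta^{-4}/M\rceil$ examples of $S_3$. Let $V$ be the set of inputs of those that are safe and lie outside $G$. For each trace $T$ on $V$ with $|T|\le\ell$, and separately for $i=4,5$, choose a hypothesis $h_{T,i}\supseteq T$ consistent with $S_i$. If both exist, put $e_T=(h_{T,4}\cap h_{T,5})\setminus G$. The list $\mathcal E$ consists of these sets and $\emptyset$.
3. Call $e\in\mathcal E$ *admissible* if $N_0^-(e)\le\sqrt\ell$. Let $U_0=\emptyset$. For $j=1,\dots,J+1$, choose an admissible $e_j$ to maximize $s_j=N_0^+(e_j\setminus U_{j-1})$, and put $U_j=U_{j-1}\cup e_j$.
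4. Let $\widehat W=(n/m)N_6^-$. If $\widehat W(U_J)\le Q$, put $f=U_J$. Otherwise take the first $j$ with $\widehat W(U_j)>Q$, and let $f$ be the convex combination of $U_{j-1}$ and $U_j$ with $\widehat W(f)=Q$.
5. Return $g=(1-\eta^2)(G+f)+\eta^2u$.

Since $f$ vanishes on $G$, the output takes values in $[0,1]$. For the analysis, fix a perfectly safe $h^*\in H$ with $\Delta(h^*)\le1/n$. It is almost surely consistent with every block. Each estimate below holds with high probability, conditionally on the earlier steps, and there are only $O(1)$ of them.

#### The Intersection Argument

By Lemma 3.2 with $Z_0=Z$, every hypothesis $h$ consistent with a block of size $m$ has $F^-(h)=O(\ell/m)$. Suppose such an $h$ is chosen independently of a second block of size $m$. Apply the lemma to that block with $Z_0=h\times\{-1\}$ and $q$ of order $\ell/m$. Then every $h'$ consistent with the second block satisfies
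$$F^-(h\cap h')=O(\ln\ell/m).\tag{3.4}$$
This argument is due to Simon (2015). For Step 1 it gives
$$F^-(G)=O(\ln\ell/m),\qquad F^-(u)=O(\ell/m).\tag{3.5}$$

Next put $z_i=N_i^+(h^*\setminus u_i)$. The choices in Step 1 imply
$$z_i\le N_i^+(h^*\setminus h_i)\le r_i,\qquad N_i^+(u_i\setminus h^*)=N_i^+(u_i)-N_i^+(h^*)+z_i\ge r_i+z_i .$$
Lemma 3.2 with $Z_0=Z$ and $\theta=1/8$ gives $mF^+(h^*\setminus h_i)\le\frac87r_i+O(\ell)$ and
$$m\big(F^+(u_i)-F^+(h^*)\big)\ge\tfrac89(r_i+z_i)-\tfrac87z_i-O(\ell)\ge\tfrac12r_i-O(\ell).$$
Since $\ell/m=O(\gamma/\eta)$, we obtain
$$F^+(h^*\setminus G)=O(M),\qquad F^+(u)\ge F^+(h^*)+R/4-O(\gamma/\eta).\tag{3.6}$$
The surplus $R/4$ will pay for the errors that the later steps make at scale $M$.

#### The Listing Argument

We have $\eta^{-4}\le Mt\le2\eta^{-4}$ and $t\le2\eta^{-3}/\gamma\le m$, so Step 2 is well defined. By Lemma 3.1,
$$\ln|\mathcal E|\le\Lambda(1/\gamma)+O(\ln\ell).\tag{3.7}$$

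The trace $T^*=h^*\cap V$ has expected size $O(Mt)=o(\ell)$, so $|T^*|\le\ell$ by Markov's inequality. The hypothesis $h^*$ is a valid choice for both $h_{T^*,4}$ and $h_{T^*,5}$, so $e^*=e_{T^*}$ is in the list. By (3.4), $F^-(e^*)=O(\ln\ell/m)$. Thus $N_0^-(e^*)$ has mean $O(\ln\ell/\eta)=o(\sqrt\ell)$, and $e^*$ is admissible.

Let $B=e^*\cap h^*$. Then $F^-(B)=0$ and $F^+(B)=O(M)$. The set $(h^*\setminus G)\setminus B$ contains no safe example among the $t$ used in Step 2. Apply Lemma 3.2 to these $t$ examples, with $Z_0=(h^*\setminus G)\times\{1\}$ and $q$ of order $M$. It bounds the coverage of that set by $O(\ln(1/\eta)/t)=O(\eta^3M)$. Hence
$$F^+(h^*)\le F^+(G)+F^+(B)+O(\eta^3M).\tag{3.8}$$

#### The Greedy Argument

Condition on $S_1,\dots,S_5$, and write $N^\pm=N_0^\pm$. Define the linear and affine functionals
$$W(f)=n_0(1-1/\ell)F^-(f),\qquad D(f)=n_0\big(F^+(B)-F^+(f)\big).$$
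For a fixed set $A$ and any $\rho>0$,
$$\mathbb E\big[(1+\rho)^{N^+(A)}\ell^{-N^-(A)}\big]\le\exp\big(n_0\rho F^+(A)-W(A)\big).$$
By Markov's inequality, the probability that $N^-(A)\le j\sqrt\ell$ while
$$\ln(1+\rho)\,N^+(A)\le n_0\rho F^+(A)-W(A)+ja\tag{3.9}$$
fails is at most $\ell^{j\sqrt\ell}e^{-ja}$. For each $\rho$, failure means that the integer $N^+(A)$ reaches some threshold. The failure events are therefore nested, and the same bound covers all $\rho$ at once.

There are at most $|\mathcal E|^j$ possible sets $U_j\setminus B$, and the realized one has at most $j\sqrt\ell$ unsafe examples. By (3.7), $|\mathcal E|\,\ell^{\sqrt\ell}e^{-a}=o(1)$. So (3.9) holds for $A=U_j\setminus B$, all $1\le j\le J$ and all $\rho>0$.

For the part of $B$ that is missed, apply Lemma 3.2 with $Z_0=B\times\{1\}$, $q$ of order $M$, and $\theta=\eta^3$. For $0\le j\le J$ it gives
$$n_0F^+(B\setminus U_j)\le N^+(B\setminus U_j)+\xi,\qquad \xi=O\big(\eta^3nM+\eta^{-3}\ln(nM)\big)=O(\eta^3nM).\tag{3.10}$$
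The last estimate uses $nM\ge b_0\ell$.

The gains $s_j$ are non-increasing. Put $s_0=\infty$, fix $0\le j\le J$, and take any finite $s$ with $s_{j+1}\le s\le s_j$. Let $r=N^+(B\setminus U_j)$. Since $B$ lies inside an admissible set, $r\le s_{j+1}\le s$ and $N^+(B)\le s_1$. For $j\ge1$ it follows that
$$N^+(U_j\setminus B)=s_1+\dots+s_j-N^+(B)+r\ge(j-1)s+r .$$
We combine this with (3.9), (3.10) and $F^-(B)=0$:
$$\rho D(U_j)+W(U_j)\le\rho(r+\xi)-\big((j-1)s+r\big)\ln(1+\rho)+ja .$$
The right side increases with $r$, so we may replace $r$ by $s$. The case $j=0$ of the next statement follows directly from (3.10).

**Lemma 3.5 (Greedy Unions).** *With high probability, for all $0\le j\le J$, all finite $s\in[s_{j+1},s_j]$ and all $\rho>0$,*
$$\rho D(U_j)+W(U_j)\le\rho(s+\xi)+j\big(a-s\ln(1+\rho)\big).$$

When $s\ln(1+\rho)=a$, the right side is $c(\rho)a+\rho\xi$ whatever the number of steps. This is the constant found in Lemma 3.3.

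#### The Stopping Argument

The estimate $\widehat W(U_j)$ has mean $nF^-(U_j)$ and variance at most $nF^-(U_j)/\eta$. By Chebyshev's inequality, each of the bounds
$$|\widehat W(U_j)-nF^-(U_j)|\le\eta^2\big(nF^-(U_j)+\ell\big),\qquad 0\le j\le J,$$
fails with probability at most $1/(4\eta^5\ell)=o(1)$. They extend to convex combinations. Since $Q=O(\ell)$,
$$nF^-(f)\le Q+O(\eta^2\ell).\tag{3.11}$$
In the second case of Step 4 we also have $W(f)\ge Q-O(\eta\ell)\ge\Psi(a,n\gamma)$.

We claim that
$$D(f)\le n\gamma+\xi.\tag{3.12}$$
Let $j$ be the index found in Step 4, with $j=J$ in the first case, and put $s=s_j$. Lemma 3.5 applies with this $s$ to both $U_{j-1}$ and $U_j$. There are three possibilities.

- **$s\le n\gamma$.** Divide the inequality of the lemma by $\rho$ and let $\rho\to\infty$. This gives $D(f)\le s+\xi$.
- **$s>n\gamma$, in the second case of Step 4.** Choose $\rho$ so that $s\ln(1+\rho)=a$. Then
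$$\rho D(f)+W(f)\le c(\rho)a+\rho\xi\le\Psi(a,n\gamma)+\rho(n\gamma+\xi),$$
and the claim follows from $W(f)\ge\Psi(a,n\gamma)$.
- **$s>n\gamma$, in the first case of Step 4.** Choose $\rho=\rho_0$. Then $s\ln(1+\rho_0)\ge2a$, so the last term in the lemma is at most $-Js\ln(1+\rho_0)/2\le-\rho_0s$. Hence $D(f)\le\xi$.

It remains to assemble the estimates. By (3.5) and (3.11),
$$nF^-(g)\le Q+O(\eta\ell)=\Psi(\Lambda(1/\gamma),n\gamma)+O(\sqrt\eta\,\ell).$$
By (3.8), (3.12) and $\eta^3M=\eta^3R+\eta^2\gamma$,
$$F^+(h^*)-F^+(G+f)\le(1+O(\eta))\gamma+O(\eta^3R).$$
By (3.6), the component $\eta^2u$ contributes at most $O(\eta\gamma)-\eta^2R/4$ to $F^+(h^*)-F^+(g)$. This absorbs the term $O(\eta^3R)$. Since $\Delta(h^*)\le1/n=O(\eta\gamma)$, we conclude that $\Delta(g)\le(1+O(\eta))\gamma$.

To remove the last factor, run the procedure with $(1-\sqrt\eta)\gamma$ and $b_0/2$ in place of $\gamma$ and $b_0$. This changes $\Lambda(1/\gamma)$ by $O(1)$. If $n\gamma\ge(d+1)\ell$, then $\Psi$ equals its first argument both before and after the change. Otherwise the Lipschitz property applies. In both cases $\Psi$ changes by $O(\sqrt\eta\,\ell)$. Together with Theorem 3.4, this proves our main result.

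**Theorem 3.6 (The Optimal Trade-off).** *Let $H$ contain $\emptyset$ and have finite VC dimension $d\ge1$. Fix $\delta\in(0,1)$ and $b_0>0$. As $n\to\infty$, uniformly in $b_0\ln n/n\le\gamma\le1$,*
$$n\,\epsilon^*(n,\gamma,\delta)=\Psi\big(\Lambda(1/\gamma),n\gamma\big)+O\big((\ln n)^{19/20}\big).$$

*Remark 3.1.* If $\varphi$ is unbounded, the sunflower lemma gives arbitrarily large sunflowers of traces. Taking one point from each non-empty petal shows that $\varphi(t)\ge\lfloor t\rfloor$. For every such class, and $\gamma\le n^{-\beta}$ in the stated range with $\beta>0$ fixed, the theorem thus determines $\epsilon^*$ up to a factor $1+o(1)$. If $\varphi$ is bounded or $\gamma=n^{-o(1)}$, it gives only the upper bound $o(\ln n/n)$.

### 3.4 THE EFFECT OF A POSITIVE PENALTY

Now let false negatives carry a fixed penalty $\rho>0$, so that the loss is $L_\rho(g)=F^-(g)+\rho F^+(1-g)$. The excess loss of $g$ over the best perfectly safe hypothesis is $F^-(g)+\rho\Delta(g)$. Let $r^*(n,\rho,\delta)$ be the infimum of the bounds on this excess that a procedure can guarantee, with probability at least $1-\delta$, under every $F$.

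Take $b_0$ small enough that $\rho\le\rho_0$. Lemmas 3.3 and 3.1 give $nr^*\ge c(\rho)\Lambda(n)-o(\ell)$.

For the converse, put $b=c'(\rho)$ and $n\gamma=b\Lambda(n)+b_0\ell$. The monotonicity of $\Psi$ and the concavity of $c$ give
$$\Psi(\Lambda(1/\gamma),n\gamma)\le\Psi(\Lambda(n),b\Lambda(n))=(c(\rho)-\rho b)\Lambda(n).$$
Theorem 3.6 then yields $nr^*\le c(\rho)\Lambda(n)+\rho b_0\ell+o(\ell)$. Since $b_0$ can be arbitrarily small, we obtain the following.

**Theorem 3.7 (Weighted Loss against Perfectly Safe Hypotheses).** *For $H$ and $\delta$ as in Theorem 3.6 and every fixed $\rho>0$,*
$$r^*(n,\rho,\delta)=\frac{\rho}{\ln(1+\rho)}\cdot\frac{\Lambda(n)}{n}+o\Big(\frac{\ln n}{n}\Big).$$

The coefficient is $1/\ln2$ for the unweighted loss. It decreases to 1 as $\rho\to0$, although at $\rho=0$ the empty set has no loss at all.

## 4 APPLICATIONS

For many classes $\Lambda(t)=(\kappa+o(1))\ln t$ for some exponent $\kappa$. Since $\Psi$ is positively homogeneous, Theorem 3.6 then takes a simple form.

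**Corollary 4.1 (Classes with Exponent $\kappa$).** *Let $H$ and $\delta$ be as in Theorem 3.6, with $\Lambda(t)=(\kappa+o(1))\ln t$. For fixed $0<\beta<1$ and $b>0$,*
$$\frac{n\,\epsilon^*(n,\gamma,\delta)}{\ln n}\longrightarrow\begin{cases}\beta\kappa&\text{if }\gamma=n^{-\beta+o(1)},\\ \Psi(\kappa,b)&\text{if }\gamma=b\ln n/n.\end{cases}$$

The second limit equals $\kappa$ for all $b\ge\kappa/2$. Below this threshold it rises along the curve
$$b=\kappa\, c'(\rho),\qquad \Psi(\kappa,b)=\frac{\kappa\,\rho^2}{(1+\rho)\ln^2(1+\rho)},\qquad\rho>0 .$$
For example, $b\approx0.26\kappa$ gives about $1.53\kappa$, and $b\approx0.17\kappa$ gives about $4.62\kappa$.

The exponent is not determined by the VC dimension:

- The sets of at most $d$ points of an infinite domain have $\kappa=d$.
- Halfspaces in $\mathbb R^p$, $p\ge2$, have $\kappa=\lfloor p/2\rfloor$. Indeed, $t$ points have $O(t^{\lfloor p/2\rfloor})$ halfspace traces of bounded size (Clarkson & Shor, 1989), and points on the moment curve attain this order.
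- The edges of the disjoint union of all finite graphs without a 4-cycle, together with $\emptyset$, have $d=2$ and $\kappa=3/2$. This follows from the Turán number of the 4-cycle.

Ha & Samad verify a flight controller using axis-parallel hyper-rectangles in $\mathbb R^p$, for which $d=2p$. We check that $\kappa=p$, using two known constructions (Kaplan et al., 2008; Pach & Tardos, 2013). The case $p=1$ is immediate, so let $p\ge2$.

For the lower bound, take $p$ groups of $K$ points, with indices read cyclically. Point $j$ of group $i$ has coordinate $i$ equal to $j$, coordinate $i+1$ equal to $j-K-1$, and all other coordinates zero. The hyper-rectangle $\prod_i[j_{i-1}-K-1,\ j_i]$ contains exactly point $j_i$ of each group $i$. Thus $\varphi(pK)\ge K^p$.

For the upper bound, the map $x\mapsto(x,-x)$ turns hyper-rectangles into orthants in $\mathbb R^{2p}$. Replace each coordinate of a finite point set by its rank. For integer vectors $z$ and $r$, we have $z\le r$ coordinatewise if and only if $\sum_i(2p+1)^{z_i-r_i}\le2p$. So orthant traces become halfspace traces after the coordinates are exponentiated. The Clarkson–Shor bound now gives $\varphi(t)=O(t^p)$.

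For hyper-rectangles, Theorem 2.1 is asymptotic to $(4p/\ln2)\ln n/n$, and the accompanying shortfall guarantee is $n^{-1/2+o(1)}$. Corollary 4.1 settles how much of this can be saved:

> *With the same shortfall guarantee, the optimal false positive bound is $(p/2+o(1))\ln n/n$. The bound of Ha & Samad can therefore be improved asymptotically by a factor $8/\ln2\approx11.5$, and by no more.*

One can instead reduce the shortfall to $(p/2)\ln n/n$ and still improve the false positive bound by a factor $4/\ln2\approx5.8$.

Two features of verification problems deserve comment. First, a simulator may label its inputs deterministically, whereas Section 3.2 uses noisy labels. For hyper-rectangles the lower bound still applies. Enlarge slightly the finitely many hyper-rectangles used there. Replace each point by $K$ nearby points sharing its probability, with labels drawn independently once and then fixed. As $K\to\infty$ with $n$ fixed, the probability of sampling a point twice vanishes, and the labels of the unsampled points average out. The problem thus converges to the noisy one, with $g$ averaged over each cluster, so some fixed labeling satisfies the bound.

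Second, an engineer may want an ordinary set as the output. Suppose the input distribution is known and has no atoms. Partition $X$ into cells of probability at most $n^{-3}$, give each cell an independent uniform threshold, and accept $x$ when $g(x)$ exceeds the threshold of its cell. This preserves the means of $F^\pm$ and introduces variance at most $n^{-3}$, so the asymptotic guarantees are unchanged.

## 5 CONCLUDING REMARKS

We have determined, with error $o(\ln n/n)$, the best distribution-free false positive bound for each fixed VC class and each shortfall of order at least $\ln n/n$. For classes with unboundedly many small traces and polynomially small shortfall, no procedure can remove the logarithm in the bound of Ha & Samad. The factor $2d/\ln2$ in front of it, however, should be replaced by a quantity governed by the number of small traces.

The results are asymptotic, and our error terms are too large to improve the numerical guarantee in their experiment with 34,000 samples. The lower bound is a worst case over input distributions, so a particular input distribution may allow smaller constants. We also leave open the exact trade-off when the output must be a single member of $H$, and when the competing hypothesis may have a small positive false positive probability.

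## References

Alon, N. On the density of sets of vectors. *Discrete Mathematics*, 46:199–202, 1983.

Blumer, A., A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *J. ACM*, 36(4):929–965, 1989.

Boucheron, S., O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

Bousquet, O. and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021. arXiv:1910.12756.

Chan, T. M., E. Grant, J. Könemann, and M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In *SODA*, 2012.

Clarkson, K. L. and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

Engelund Mathiasen, M., J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

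Frankl, P. On the trace of finite sets. *Journal of Combinatorial Theory, Series A*, 34:41–45, 1983.

Ha, V. and T. Samad. Generalization bounds for binary classification with applications to statistical verification of complex controllers. Honeywell International.

Hanneke, S. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17, 2016.

Jiang, Y. Answer or abstain: the sample cost of a confidence threshold. arXiv:2611.40653, 2026.

Kalai, A. T., V. Kanade, and Y. Mansour. Reliable agnostic learning. *Journal of Computer and System Sciences*, 78:1481–1495, 2012.

Kalan, M. M. and S. Kpotufe. Distribution-free rates in Neyman-Pearson classification. arXiv:2402.09560, 2024.

Kamalaruban, P. and R. C. Williamson. Minimax lower bounds for cost sensitive classification. arXiv:1805.07723, 2018.

Kaplan, H., N. Rubin, M. Sharir, and E. Verbin. Efficient colored orthogonal range counting. *SIAM Journal on Computing*, 38, 2008.

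Kupavskii, A. and N. Zhivotovskiy. When are epsilon-nets small? *Journal of Computer and System Sciences*, 2020. arXiv:1711.10414.

Leboeuf, J.-S., F. LeBlanc, and M. Marchand. Improving generalization bounds for VC classes using the hypergeometric tail inversion. arXiv:2111.00062, 2021.

Marchand, M. and J. Shawe-Taylor. The set covering machine. *Journal of Machine Learning Research*, 3:723–746, 2002.

Pach, J. and G. Tardos. Tight lower bounds for the size of epsilon-nets. *Journal of the American Mathematical Society*, 26:645–658, 2013.

Reeves, G., J. Xu, and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. In *COLT*, 2019.

Simon, H. U. An almost optimal PAC algorithm. In *COLT*, 2015.
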